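\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lmm}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{rem}{Remark}[section]

\renewcommand{\d}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}

\begin{document}
\title{A Short Proof of the Berry--Esseen Bound for the Langevin Equation with Stationary-Increment Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We give an elementary proof of the Berry--Esseen bound of Sottinen and Viitasaari for the alternative estimator of the mean reversion parameter in a Gaussian Langevin equation. One estimate of an explicit characteristic function replaces the fourth moment theorem and also absorbs the errors in the mean and the variance. One inequality for the normal distribution function then carries the bound over to the estimator. The bound holds on the whole real line and needs no ergodicity assumption.
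\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

We are concerned with estimating $\theta>0$ from a path on $[0,T]$ of the solution to the Langevin equation
\begin{equation}\label{eq:langevin}
\d X_t = -\theta X_t\,\d t + \d G_t, \qquad X_0=0,
\end{equation}
driven by a continuous centered Gaussian process $G$ with stationary increments. The Alternative Estimator (AE) is the parameter value whose stationary variance equals the time average of $X_t^2$. The main theorem of Sottinen and Viitasaari \cite[Theorem 3.2]{SV} is a Berry--Esseen bound for the AE, and our purpose is to prove it by simpler means. Beyond calculus and basic probability, we use only the spectral theorem for symmetric kernels and the Fourier inversion formula. No result of \cite{SV} is assumed.

For fractional Brownian noise the AE was studied by Hu and Nualart \cite{HN}. The proof for general noise in \cite{SV} rests on the fourth moment bound on Wiener chaos, which comes from Malliavin calculus and Stein's method \cite{NP09}. Later work on second moment estimators, such as \cite{DEKN,DEV,EC}, relies on the optimal form \cite{NP15} of that bound. We return instead to the older treatment of Gaussian quadratic forms by diagonalization and Fourier inversion, as in Kac and Siegert \cite{KS} and Imhof \cite{Imhof}.

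Section \ref{sect:prelim} fixes the setting. Section \ref{sect:ae} contains the theorem and its proof, and Section \ref{sect:example} illustrates it with fractional noise. In Section \ref{sect:discussion} we compare the argument with earlier ones and say which ingredients are borrowed. Section \ref{sect:conclusions} concludes. The three lemmas are proved in Appendix \ref{apx}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{sect:prelim}

Let $G_0=0$ and $v(t)=\E[G_t^2]$. The laws of $(G_{n+t}-G_n)_{t\ge -n}$, $n\ge1$, are consistent, so we may take $G$ to be a stationary-increment process on all of $\R$. Then $v$ is even and continuous, and
$$
\E[G_tG_s]=\tfrac12\big[v(t)+v(s)-v(t-s)\big].
$$
By Minkowski's inequality $\sqrt v$ is subadditive, so it grows at most linearly.

The solution of \eqref{eq:langevin} and the corresponding stationary solution are
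\begin{align*}
X_t &= G_t-\theta\int_0^t \e^{-\theta(t-s)}G_s\,\d s,\\
U_t &= G_t-\theta\int_{-\infty}^t \e^{-\theta(t-s)}G_s\,\d s
=\theta\int_0^\infty \e^{-\theta s}(G_t-G_{t-s})\,\d s.
\end{align*}
The growth bound makes the integrals converge almost surely and in $L^2$, and the last expression shows that $U$ is stationary. Subtraction gives
\begin{equation}\label{eq:X}
X_t=U_t-\e^{-\theta t}U_0.
\end{equation}
The autocovariance $r_\theta(t)=\E[U_tU_0]$ is even and continuous. Hence, with $a_\theta(T)=\int_0^T|r_\theta(t)|\,\d t$, we have for $0\le t\le T$
\begin{equation}\label{eq:r}
|r_\theta(t)|\le r_\theta(0), \qquad \int_0^T|r_\theta(t-s)|\,\d s\le 2a_\theta(T).
\end{equation}

\begin{rem}[Notation]
We write $\Phi$ for the standard normal distribution function and $Z_1,Z_2,\ldots$ for independent standard normal variables. The symbol $C_\theta$ stands for finite constants that depend on $\theta$ and $v$ only.
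\end{rem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Alternative Estimator}\label{sect:ae}

The AE is obtained by inverting the function
$$
\psi(u)=\frac{u}{2}\int_0^\infty \e^{-ut}v(t)\,\d t, \qquad u>0.
$$

\begin{ass}[Invertibility]\label{ass:inv}
The variance $v$ increases strictly on $[0,\infty)$.
\end{ass}

\begin{lmm}[Stationary Variance]\label{lmm:psi}
We have $r_\theta(0)=\psi(\theta)$. Under Assumption \ref{ass:inv}, $\psi$ is positive and smooth, $\psi'<0$, and $\psi(u)\to0$ as $u\to\infty$.
\end{lmm}

\begin{dfn}[AE]\label{dfn:ae}
Let
$$
\tilde\theta_T=\psi^{-1}(M_T), \qquad M_T=\frac1T\int_0^T X_t^2\,\d t,
$$
with the convention $\tilde\theta_T=0$ if $M_T\ge\psi(0+)$.
\end{dfn}

Here $M_T>0$ almost surely, since $M_T=0$ forces $G_T=0$. We extend $\psi$ by $\psi(0)=\psi(0+)$ and $\psi(u)=\infty$ for $u<0$. Then
\begin{equation}\label{eq:event}
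\tilde\theta_T\le u \iff M_T\ge\psi(u), \qquad u\in\R.
\end{equation}

\subsection{Asymptotic Normality}

The normalization and the rate are those of \cite{SV}:
$$
w_\theta(T)=\frac{2}{T^2}\int_0^T\!\!\int_0^T r_\theta(t-s)^2\,\d s\,\d t,
\qquad
R_\theta(T)=\frac{\int_0^T|r_\theta(t)|\,\d t}{T\sqrt{w_\theta(T)}}.
$$

\begin{thm}[Berry--Esseen Bound for the AE]\label{thm:main}
Under Assumption \ref{ass:inv}, for all $T>0$,
$$
\sup_{x\in\R}\left|\P\left[\frac{|\psi'(\theta)|}{\sqrt{w_\theta(T)}}\big(\tilde\theta_T-\theta\big)\le x\right]-\Phi(x)\right|\le C_\theta R_\theta(T).
$$
Consequently, if $R_\theta(T)\to0$ as $T\to\infty$, then
$$
\frac{|\psi'(\theta)|}{\sqrt{w_\theta(T)}}\big(\tilde\theta_T-\theta\big)\stackrel{\d}{\to}\mathcal N(0,1).
$$
\end{thm}

This contains \cite[Theorem 3.2]{SV}, where ergodicity is assumed in addition, the supremum is over $|x|\le K$, and the constant depends on $K$.

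We use the inversion formula in the form given by Gil-Pelaez \cite{GP}.

\begin{pro}[Fourier Inversion]\label{pro:inversion}
Let $F$ be a distribution function with characteristic function $\varphi$. At each continuity point $y$ of $F$,
$$
F(y)=\frac12-\frac1\pi\int_0^\infty\frac{\mathrm{Im}\big[\e^{-\ii ty}\varphi(t)\big]}{t}\,\d t,
$$
where the integral is improper at both ends.
\end{pro}

The first of the next two lemmas shows that a weighted sum of squared normal variables is nearly standard normal when three numbers are small: the largest weight, the error in the mean and the error in the standard deviation. The second bounds these three numbers for the Langevin equation.

\begin{lmm}[Sums of Squares]\label{lmm:squares}
Let $\mu_k\ge0$ be summable, let $m\in\R$, and put $b=(2\sum_k\mu_k^2)^{1/2}$. If
$$
\sup_k\mu_k\le\varepsilon,\qquad \Big|\sum_k\mu_k-m\Big|\le\varepsilon,\qquad |b-1|\le\varepsilon,
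$$
then $W=m-\sum_k\mu_kZ_k^2$ satisfies $\sup_{y}|\P[W\le y]-\Phi(y)|\le10\varepsilon$.
\end{lmm}

\begin{lmm}[Eigenvalues]\label{lmm:eigen}
Under Assumption \ref{ass:inv}, for each $T>0$ there are summable $\lambda_k\ge0$ such that $TM_T$ has the law of $\sum_k\lambda_kZ_k^2$, and each of
$$
\sup_k\lambda_k,\qquad \Big|\sum_k\lambda_k-T\psi(\theta)\Big|,\qquad
\Big|\Big(2\sum_k\lambda_k^2\Big)^{1/2}-T\sqrt{w_\theta(T)}\Big|
$$
is at most $C_\theta a_\theta(T)$.
\end{lmm}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $\sigma=\sqrt{w_\theta(T)}$, $c=|\psi'(\theta)|$ and $W=(\psi(\theta)-M_T)/\sigma$. By Lemma \ref{lmm:eigen}, we may apply Lemma \ref{lmm:squares} to $W$ with $\mu_k=\lambda_k/(T\sigma)$, $m=\psi(\theta)/\sigma$ and $\varepsilon=C_\theta R_\theta(T)$. Given $x\in\R$, put
$$
u=\theta+\frac{\sigma x}{c},\qquad y=\frac{\psi(\theta)-\psi(u)}{\sigma}\in[-\infty,\infty).
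$$
By \eqref{eq:event}, the probability in the theorem is $\P[\tilde\theta_T\le u]=\P[W\le y]$. It is therefore within $10\varepsilon$ of $\Phi(y)$.

It remains to compare $\Phi(y)$ with $\Phi(x)$. If $x=0$, then $y=0$. Otherwise $x$ and $y$ are nonzero and have the same sign. Since $\Phi'(z)\le z^{-2}$, integration between them gives
\begin{equation}\label{eq:reciprocal}
|\Phi(x)-\Phi(y)|\le\left|\frac1x-\frac1y\right|
=\sigma\left|\frac{1}{c(u-\theta)}-\frac{1}{\psi(\theta)-\psi(u)}\right|,
\end{equation}
where $1/(-\infty)=0$. The last factor, as a function of $u\in\R\setminus\{\theta\}$, does not involve $T$, and it is bounded. Indeed, near $\theta$ the two poles cancel, because $\psi(\theta)-\psi(u)=c(u-\theta)+O((u-\theta)^2)$ with $c>0$. Outside a neighborhood of $\theta$, both denominators stay away from zero by monotonicity. Thus $|\Phi(x)-\Phi(y)|\le C_\theta\sigma$.

Finally, \eqref{eq:r} gives $\sigma^2\le4\psi(\theta)a_\theta(T)/T$. Dividing by $\sigma$ yields $\sigma\le4\psi(\theta)R_\theta(T)$, and the theorem follows.
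\end{proof}

\begin{rem}[Other Conventions]
The convention in Definition \ref{dfn:ae} does not affect the theorem. Since $\Phi$ is continuous, the atom $\P[\tilde\theta_T=0]$ is at most twice the bound just proved. Changing the estimator on that event thus at most triples the constant.
\end{rem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Example}\label{sect:example}

Let $G$ be a fractional Brownian motion, so that $v(t)=|t|^{2H}$. For $H\ne1/2$ we have $r_\theta(t)\sim H(2H-1)\theta^{-2}t^{2H-2}$ as $t\to\infty$ by \cite[Theorem 2.3]{CKM}, and for $H=1/2$ the decay is exponential. Since
$$
T^2w_\theta(T)=4\int_0^T(T-t)r_\theta(t)^2\,\d t\ge2T\int_0^{T/2}r_\theta(t)^2\,\d t,
$$
the bound in Theorem \ref{thm:main} is $O(T^{-1/2})$ for $H\le1/2$, $O(T^{2H-3/2})$ for $1/2<H<3/4$, and $O((\log T)^{-1/2})$ for $H=3/4$. These are the orders that appear in \cite[Proposition 4.1]{SV}.

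%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion on Other Proofs}\label{sect:discussion}

The closest arguments we know are the original one in \cite{SV} and those of Douissi, Es-Sebaiy, Kerchev and Nourdin \cite{DEKN} and of Es-Sebaiy and Chen \cite{EC}. The last two assume a square-integrable autocovariance, which excludes $H=3/4$ above. In return they treat other metrics and discrete observations, and they obtain sharper rates in some long-memory cases. We do not reprove those results.

\subsection{Normal Approximation}

All three papers quote a quantitative fourth moment theorem, estimate cumulants given by multiple integrals, and correct the centering and the scale in separate steps. In \cite{SV} this takes seven lemmas, numbered 3.2--3.8, and part of the main proof. Here it takes Lemmas \ref{lmm:squares} and \ref{lmm:eigen}, and no normal approximation theorem is quoted. Even Esseen's smoothing inequality is unnecessary, because the characteristic function decays on the whole line.

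Estimates like Lemma \ref{lmm:squares} are classical; see G\"otze and Tikhomirov \cite{GT} for bounds in terms of the largest eigenvalue and Zhang \cite{Zhang} for sums of chi-square variables. We have only arranged the statement so that inexact centering and scaling need no extra step.

In Lemma \ref{lmm:eigen}, the covariance formula \eqref{eq:gamma} is that of \cite[Proposition 2.2]{SV}. The eigenfunction expansion, and the idea of bounding the top eigenvalue by a row integral, occur in the proof of \cite[Lemma 3.4]{SV}. The saving comes from keeping the non-stationary part of the covariance as a sum of three products. A single estimate then controls its effect on the mean, the variance and the top eigenvalue.

\subsection{Passage to the Estimator}

The use of \eqref{eq:event} and the comparison of $\sqrt{w_\theta(T)}$ with $R_\theta(T)$ are taken from \cite{SV}. There $\Phi(x)-\Phi(y)$ is estimated through $x-y$, which causes the restriction to $|x|\le K$; see \cite[Remark 3.4]{SV}. We do not claim uniformity in $x$ as new. A uniform transfer is proved in \cite[Lemma 3.7]{EC}, whose authors credit the computation to Sottinen and Viitasaari. That proof divides the line into several ranges and assumes sign conditions on three derivatives. Estimating through $1/x-1/y$, as in \eqref{eq:reciprocal}, reduces the whole step to the boundedness of one fixed function.

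%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}\label{sect:conclusions}

The Berry--Esseen bound for the AE follows from three elementary facts. Starting the process from zero changes its covariance by three product kernels. A Gaussian quadratic form has an explicit characteristic function. On each half-line, $\Phi(x)$ is a Lipschitz function of $1/x$. Together they give the rate $R_\theta(T)$ for all $x$ and $T$ whenever the variance of the noise increases strictly.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\section{Proofs of Lemmas}\label{apx}

\begin{proof}[Proof of Lemma \ref{lmm:psi}]
Let $S$ and $S'$ be independent exponential variables with rate $\theta$. Then $|S-S'|$ has the same law as $S$. Since $U_0=-\theta\int_0^\infty\e^{-\theta s}G_{-s}\,\d s$,
$$
r_\theta(0)=\tfrac12\E\big[v(S)+v(S')-v(|S-S'|)\big]=\tfrac12\E[v(S)]=\psi(\theta).
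$$
Under Assumption \ref{ass:inv}, Fubini's theorem gives $\psi(u)=\frac12\int_0^\infty\e^{-ut}\,\d v(t)$. This is the Laplace transform of a nonzero positive measure on $(0,\infty)$, and it is finite for all $u>0$. The remaining claims follow by dominated convergence.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lmm:squares}]
We may assume $\varepsilon\le1/5$, so that $4/5\le b\le6/5$. Let $t>0$. The characteristic function of $W$ is $\e^{L(t)}$, where, with the principal logarithm,
$$
L(t)=\ii mt-\frac12\sum_k\log(1+2\ii\mu_kt).
$$
For real $z$ the third derivative of $\log(1+\ii z)$ has modulus at most $2$, so $|\log(1+\ii z)-\ii z-z^2/2|\le|z|^3/3$. As $\sum_k\mu_k^3\le\varepsilon b^2/2$, we obtain
$$
\Big|L(t)+\frac{t^2}{2}\Big|\le\varepsilon t+\frac{|b^2-1|}{2}\,t^2+\frac23\,\varepsilon b^2t^3\le\varepsilon t(1+t)^2.
$$

Put $q(t)=1+4t^2/25$. Since $25\mu_k^2\le1$, Bernoulli's inequality gives $q(t)^{25\mu_k^2}\le1+4\mu_k^2t^2$. Hence
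$$
\big|\e^{L(t)}\big|=\prod_k(1+4\mu_k^2t^2)^{-1/4}\le q(t)^{-25b^2/8}\le q(t)^{-2}.
$$
Also $\e^{-t^2/2}\le(1+t^2/4)^{-2}\le q(t)^{-2}$.

Now apply Proposition \ref{pro:inversion} to both laws, and use the inequality $|\e^z-\e^{z'}|\le|z-z'|\max(|\e^z|,|\e^{z'}|)$ for complex $z,z'$. Since $(1+t)^2\le\frac{29}{4}q(t)$ by the Cauchy--Schwarz inequality,
$$
|\P[W\le y]-\Phi(y)|
\le\frac{\varepsilon}{\pi}\int_0^\infty\frac{(1+t)^2}{q(t)^2}\,\d t
\le\frac{29\varepsilon}{4\pi}\int_0^\infty\frac{\d t}{q(t)}
=\frac{145}{16}\,\varepsilon\le10\varepsilon.
$$
This holds at continuity points $y$, and so at all $y$ by right-continuity.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lmm:eigen}]
Norms are those of $L^2([0,T])$ or $L^2([0,T]^2)$. Let $\gamma(t,s)=\E[X_tX_s]$. By the spectral theorem, $L^2([0,T])$ has an orthonormal basis of real eigenfunctions $f_k$ of the kernel $\gamma$, with eigenvalues $\lambda_k\ge0$ satisfying $\sum_k\lambda_k^2=\|\gamma\|^2$. The coefficients $\int_0^TX_tf_k(t)\,\d t$ are centered, jointly Gaussian and uncorrelated, with variances $\lambda_k$. By Parseval's identity, $TM_T=\|X\|^2$ has the law of $\sum_k\lambda_kZ_k^2$. Taking expectations gives $\sum_k\lambda_k=\int_0^T\gamma(t,t)\,\d t<\infty$.

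With $h(t)=\e^{-\theta t}$, equation \eqref{eq:X} yields $\gamma(t,s)=r_\theta(t-s)+D(t,s)$, where
\begin{equation}\label{eq:gamma}
D(t,s)=\psi(\theta)h(t)h(s)-h(t)r_\theta(s)-r_\theta(t)h(s).
\end{equation}
Estimating each product separately, we see that $\|D\|$ and $|\int_0^TD(t,t)\,\d t|$ are both at most
$$
\delta:=\psi(\theta)\|h\|^2+2\|h\|\,\|r_\theta\|\le(\psi(\theta)+1)\|h\|^2+\|r_\theta\|^2\le C_\theta a_\theta(T).
$$
For the last step, note that $\|r_\theta\|^2\le\psi(\theta)a_\theta(T)$ by \eqref{eq:r}. The ratio $\|h\|^2/a_\theta(T)$ is bounded because it is continuous in $T$, tends to $1/\psi(\theta)$ as $T\to0$, and is at most $1/(2\theta a_\theta(1))$ for $T\ge1$.

The kernel $r_\theta(t-s)$ has diagonal integral $T\psi(\theta)$ and norm $T\sqrt{w_\theta(T)/2}$. By the triangle inequality, the second and third quantities in the lemma are therefore at most $\delta$ and $\sqrt2\,\delta$. For the first, $2|f_k(t)f_k(s)|\le f_k(t)^2+f_k(s)^2$ and \eqref{eq:r} give
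\begin{align*}
\lambda_k&=\int_0^T\!\!\int_0^T\gamma(t,s)f_k(t)f_k(s)\,\d s\,\d t\\
&\le\int_0^T\!\!\int_0^T|r_\theta(t-s)|\,f_k(t)^2\,\d s\,\d t+\|D\|
\le2a_\theta(T)+\delta. \qedhere
\end{align*}
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
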